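# The Interaction Order of Collective Influence in Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

How many training samples must be allowed to interact before their collective influence can be predicted? Hu et al. (2024) showed that additive estimates fail already in linear regression, and pointed to the higher terms of a Neumann series as a remedy. We determine the order of interaction that is needed. Suppose that the effect of removing any $k$ or fewer samples from a $d$-dimensional least-squares problem is to be predicted within an $\varepsilon$ fraction of the largest such effect. The worst-case order is
$$\Theta\Big(\min\Big\{k,\ \sqrt{k\,(d+\log(1/\varepsilon))}\Big\}\Big).$$
The upper bound holds for every dataset on which the refitted models are unique. It does not depend on the sample size, the labels or the leverage scores, whereas the Neumann series admits no such bound. For random subsets, as used by the Linear Datamodeling Score, the order drops to $\Theta(d)$. For logistic regression it rises to $\Theta(k)$, even with a single covariate.

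## 1 Introduction

Data attribution aims to predict how a model changes when part of its training set is removed. Influence functions (Koh and Liang, 2017), ZAMinfluence (Broderick et al., 2020) and linear datamodels (Ilyas et al., 2022) all do so with one score per sample. In their study of Most Influential Subset Selection (MISS), Hu et al. (2024) identified two obstacles to this approach in linear regression. Under *amplification*, a group has a far larger effect than its members suggest. Under *cancellation*, individually positive effects work against each other.

A natural response is to score pairs as well, then triples, and so on. This raises the question of where one can stop. Order $k$ always suffices for subsets of size at most $k$, but it amounts to tabulating every answer. Since amplification can be unbounded, it is not clear that any substantially smaller order works on all datasets.

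**Contributions.** We answer this question up to absolute constants.

- We chain amplification and cancellation to obtain datasets that need order $\Omega(\sqrt{kd})$ when $2\le d\le k$ (Theorem 3.3).
- Our main result is a matching upper bound for every dataset, with the optimal dependence on the accuracy (Theorem 4.1). It also covers ridge regression and polynomial targets such as the test loss.
- For random half-samples, we show that order $\Theta(d)$ is necessary and sufficient, however many samples are removed (Theorem 5.1 and Proposition 5.2).
- We show that logistic regression with one covariate and an intercept can need order $\Omega(k)$ (Theorem 3.4).

**Closest work.** Higher-order influence functions (Giordano et al., 2019; Basu et al., 2020) use one particular polynomial, the Taylor polynomial. We optimize over all polynomials, which makes the question one about approximate degree (Nisan and Szegedy, 1994). Our lower bounds embed Boolean functions of known approximate degree into regression problems. The upper bound requires a new construction, whose borrowed ingredients are credited in Section 7.

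## 2 Preliminaries

### 2.1 Problem statement

Let $(x_i,y_i)\in\mathbb R^d\times\mathbb R$, $i\in[n]$, be the training samples, and let $\lambda\ge0$ be a ridge parameter. Ordinary least squares (OLS) is the case $\lambda=0$. For $S\subseteq[n]$, write
$$N_{-S}=\lambda I+\sum_{i\notin S}x_ix_i^\top,\qquad \hat\theta_{-S}=N_{-S}^{-1}\sum_{i\notin S}x_iy_i,$$
and let $N$ and $\hat\theta$ denote the case $S=\varnothing$. For a target function $\phi:\mathbb R^d\to\mathbb R$, the *actual effect* of removing $S$ is
$$A_{-S}=\phi(\hat\theta_{-S})-\phi(\hat\theta).$$
The main example is the linear target $\phi(\theta)=x_{\rm test}^\top\theta$. Whenever a budget $k\ge1$ is specified, we assume that the refitted model exists and is unique for all $|S|\le k$, and we put
$$\Lambda_k=\max_{|S|\le k}|A_{-S}|.$$

**Definition 2.1 (Interaction order).** A set function $p$ has *order at most $m$* if
$$p(S)=\sum_{T\subseteq S,\ |T|\le m}\beta_T$$
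for some real coefficients $\beta_T$. The *interaction order* $\operatorname{ord}_\varepsilon(k)$ of a dataset and target is the least order of a surrogate $p$ such that
$$|p(S)-A_{-S}|\le\varepsilon\Lambda_k\qquad\text{for all }|S|\le k.$$

A set function has order at most $m$ exactly when it is a polynomial of degree at most $m$ in the indicators $\mathbf 1[i\in S]$. Hence orders are subadditive under multiplication, and fixing some indicators cannot raise the order. Möbius inversion gives $\operatorname{ord}_0(k)\le k$.

The coefficients may depend on the data in any way. A lower bound therefore applies to every attribution method of the given order, however its scores are computed. Conversely, a maximizer of an $\varepsilon$-accurate surrogate solves $k$-MISS within $2\varepsilon\Lambda_k$.

### 2.2 Influence-based surrogates

For OLS with a linear target, Hu et al. (2024, Proposition 3.2 and Remark 3.3) write
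$$A_{-S}=x_{\rm test}^\top N^{-1}X_S^\top(I-M_S)^{-1}(X_S\hat\theta-y_S),\qquad M_S=X_SN^{-1}X_S^\top,$$
where $X_S$ and $y_S$ collect the removed samples. Replacing $(I-M_S)^{-1}$ by $I+M_S+\dots+M_S^{m-1}$ gives the $m$-th Taylor approximation, which has order at most $m$.

No choice of $m$ depending only on $k$ and $d$ makes this approximation accurate. Take $d=1$ and $\phi(\theta)=\theta$, with $k$ copies of $(W,0)$ and $k+1$ copies of $(1,1)$. Then $\Lambda_k\le1$. As $W\to\infty$, the effect of removing the first group tends to $1$. The truncation recovers the fraction $1-(kh)^m$ of this effect, where $h=W^2/(kW^2+k+1)$, and that fraction tends to $0$.

## 3 Pitfalls of low-order surrogates

### 3.1 Amplification and cancellation compound

Let $V$ be the union of disjoint blocks $V_1,\dots,V_r$, each of size $c$, and define
$$\chi(T)=(-1)^{|\{b\,:\,V_b\subseteq T\}|},\qquad T\subseteq V.$$
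A block matters only when all of it is removed, which is extreme amplification. Two removed blocks undo each other, which is complete cancellation. Least squares can realize this function with one dimension per block.

**Lemma 3.1.** Let $1\le r\le d-1$, $c,K\ge1$ and $\xi>0$. For every sufficiently large $M$ there is an OLS problem in dimension $d$, with an intercept and a linear target, whose samples consist of the blocks $V_1,\dots,V_r$, $d-1$ classes of $K$ *support* samples, and $M$ *anchor* samples, and which has the following property. If $S$ spares at least one support sample of each class and at least $M/4$ anchors, then $N_{-S}$ is invertible and
$$|A_{-S}-(\chi(S\cap V)-1)|\le\xi.$$

**Lemma 3.2.** If $|p(T)-\chi(T)|\le3/4$ for all $T\subseteq V$, then $p$ has order at least $r\sqrt c/7$.

Up to the constant, Lemma 3.2 is known (Sherstov, 2012; Aaronson et al., 2021). Both lemmas are proved in Appendix A.

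**Theorem 3.3.** Let $d\ge2$, $k\ge1$ and $0<\varepsilon\le1/3$. For every sufficiently large $n$ there is an OLS problem with $n$ samples, an intercept and a linear target such that
$$\operatorname{ord}_\varepsilon(k)\ge\frac{\sqrt{kr}}{10},\qquad r=\min\Big\{k,\ \max\big\{d-1,\ \lfloor\log_3\tfrac1{3\varepsilon}\rfloor\big\}\Big\}.$$

*Proof.* Put $c=\lfloor k/r\rfloor\ge k/(2r)$, so that $r\sqrt c/7\ge\sqrt{kr}/10$. We use Lemma 3.1 with $K=k+1$ and $M\ge2k$. Its conclusion then covers all $|S|\le k$, and $\Lambda_k\le2+\xi$. Let $p$ be an $\varepsilon$-accurate surrogate for the problem chosen below.

**Case 1: $r\le d-1$.** Use $r$ blocks of size $c$. For small $\xi$, the function $p+1$ is within $(2+\xi)/3+\xi\le3/4$ of $\chi$ on the subsets of $V$. Lemma 3.2 applies.

**Case 2: $r>d-1$.** Now $3^r\le1/(3\varepsilon)$. Use a single block of size $k$. For small $\xi$, the function $-p/2$ approximates the conjunction of $k$ indicators within $2\varepsilon$. Fixing some indicators to $1$ gives the same approximation for every shorter conjunction. For $r$ blocks of size $c$, we have
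$$\chi(T)=\sum_{J\subseteq[r]}(-2)^{|J|}\,\mathbf 1\Big[\bigcup_{b\in J}V_b\subseteq T\Big].$$
Approximating each term gives total error at most $3^r\cdot2\varepsilon\le2/3$, without exceeding the order of $p$. Lemma 3.2 applies again. ∎

### 3.2 Logistic regression needs linear order

Definition 2.1 applies equally when $\hat\theta_{-S}$ is a maximum likelihood estimator. The proof of the next theorem is in Appendix A.4.

**Theorem 3.4.** For every $k\ge3$ there is a logistic regression problem with an intercept and one covariate in $\{-1,0,1\}$ such that, when the target is the log-odds at a test point,
$$\operatorname{ord}_{1/3}(k)\ge\lfloor k/3\rfloor/14.$$

> **Takeaway:** No fixed order of interaction predicts group effects on all datasets, even with one covariate. In logistic regression, exact tabulation has optimal order up to a constant.

## 4 Promises of higher-order surrogates in least squares

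We now show that no least-squares problem is harder than those of Section 3.1.

**Theorem 4.1.** There is an absolute constant $C$ such that, for every least-squares or ridge problem, every polynomial target of degree at most $q$ with $q\ge1$, and every $\varepsilon\in(0,1)$,
$$\operatorname{ord}_\varepsilon(k)\le C\sqrt{k\,(qd+\log(1/\varepsilon))}.$$

Together with Theorem 3.3 and the bound $\operatorname{ord}_0(k)\le k$, this settles the question.

**Corollary 4.2.** For $d\ge2$, $k\ge1$ and $0<\varepsilon\le1/3$, the largest value of $\operatorname{ord}_\varepsilon(k)$ over all $d$-dimensional OLS problems with a linear target is $\Theta\big(\min\{k,\sqrt{k(d+\log(1/\varepsilon))}\}\big)$, with absolute implied constants.

The proof has three steps. We expand the actual effect over the events $\{U\subseteq S\}$ with nonnegative weights. We then replace the indicators of these events by low-degree polynomials. Finally, we control the error terms that involve removing more than $k$ samples.

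### 4.1 An expansion with nonnegative weights

**Definition 4.3.** Let $D\ge1$. A pair $(P,Q)$ of set functions on a finite set $V$, with $Q(\varnothing)>0$, is *$D$-admissible* if:

1. $P$ has order at most $D$;
2. $Q(S)=\sum_{B\subseteq V,\,|B|\le D}\gamma_B\,\mathbf 1[B\cap S=\varnothing]$ for some $\gamma_B\ge0$;
3. for every $U$ with $Q(U)>0$,
$$\mu_U:=\sum_{T\subseteq U}\frac{(-1)^{|U\setminus T|}}{Q(T)}\ \ge0.$$

The pair is *$k$-bounded* if $Q(S)>0$ and $|P(S)|\le Q(S)$ for all $|S|\le k$.

By property 2, $Q$ is nonnegative, is nonincreasing under inclusion, and has order at most $D$. In particular, $\mu_U$ is well defined. All sums over $U$ below are restricted to sets with $Q(U)>0$.

**Lemma 4.4.** Let $\phi$ have degree at most $q$, and put $Q(S)=(\det N_{-S})^q$. There is a set function $P$ such that $(P,Q)$ is $qd$-admissible and $A_{-S}=P(S)/Q(S)$ whenever $Q(S)>0$.

*Proof.* By Cramer's rule, $\det N_{-S}$ and the coordinates of $(\det N_{-S})\hat\theta_{-S}$ are polynomials of degree at most $d$ in the indicators. Clearing denominators in $A_{-S}$ gives $P$ and property 1.

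Regard the ridge penalty as $d$ extra rows that cannot be removed. The Cauchy–Binet formula gives property 2 for $\det N_{-S}$ with $|B|\le d$. Taking the $q$-th power gives it for $Q$ with $|B|\le qd$.

For property 3, let $u=(u_1,\dots,u_{2q})\in(\mathbb R^d)^{2q}$ and $w_i(u)=\sum_l(x_i^\top u_l)^2$. If $Q(U)>0$ and $T\subseteq U$, the Gaussian integral gives
$$\frac1{Q(T)}=\pi^{-qd}\int e^{-\sum_lu_l^\top Nu_l}\prod_{i\in T}e^{w_i(u)}\,du.$$
Therefore
$$\mu_U=\pi^{-qd}\int e^{-\sum_lu_l^\top Nu_l}\prod_{i\in U}\big(e^{w_i(u)}-1\big)\,du\ \ge0.\qquad∎$$

For an admissible pair, define
$$\omega_U(S)=\mu_U\,Q(S\cup U)\ge0,\qquad g(j)=\big(2e(1+j/D)\big)^D.$$
The function $g$ is increasing and at least $1$, and $g(i+j)\le g(i)g(j)$. Möbius inversion gives
$$\sum_{U\subseteq S}\omega_U(S)=\mathbf 1[Q(S)>0].\tag{1}$$

The next lemma is the reason that leverage scores and sample size do not appear in Theorem 4.1. It bounds the total weight of the sets $U$ having exactly $j$ elements outside $S$ in terms of $j$ and $D$ alone.

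**Lemma 4.5.** For every $D$-admissible pair, $S\subseteq V$, $\rho\in(0,1)$ and integer $j\ge0$,
$$\sum_U\rho^{|U\setminus S|}\,\omega_U(S)\le(1-\rho)^{-D}\qquad\text{and}\qquad\sum_{U:\,|U\setminus S|=j}\omega_U(S)\le g(j).$$

*Proof.* Form $R\supseteq S$ by adding each element outside $S$ independently with probability $\rho$. By (1), $\sum_U\mu_U\mathbf 1[U\subseteq R]\,Q(R)\le1$. By property 2,
$$\mathbb E\big[\mathbf 1[U\subseteq R]\,Q(R)\big]=\rho^{|U\setminus S|}\!\!\sum_{B\cap(S\cup U)=\varnothing}\!\!\gamma_B(1-\rho)^{|B|}\ \ge\ \rho^{|U\setminus S|}(1-\rho)^D\,Q(S\cup U).$$
This proves the first inequality. For $j\ge1$, take $\rho=j/(j+D)$. The second sum is then at most $(1+D/j)^j(1+j/D)^D\le g(j)$. For $j=0$, use (1). ∎

### 4.2 Replacing the indicators

We replace $\mathbf 1[U\subseteq S]$ by $a(|U\setminus S|)$, where the polynomial $a$ decays faster than $g$ grows. The construction is in Appendix B.2.

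**Lemma 4.6.** For integers $k\ge1$ and $L\ge D$, there is a real polynomial $a$ of degree at most $19\sqrt{kL}$ such that
$$a(0)=1,\qquad\sum_{j=1}^k|a(j)|\,g(j)^4\le2^{-L}.$$

If the pair were $2k$-bounded, the proof would now be complete. The surrogate
$$S\mapsto\sum_{|U|\le k}a(|U\setminus S|)\,\mu_U\,P(S\cup U)$$
has order at most $D+19\sqrt{kL}$. For $|S|\le k$, its terms with $U\subseteq S$ sum to $P(S)/Q(S)$. By Lemmas 4.5 and 4.6, the other terms would contribute at most $2^{-L}$.

### 4.3 Staying within the budget

We only have $k$-boundedness, and removing $k+1$ samples can have an effect arbitrarily larger than $\Lambda_k$. The next lemma shows that the terms with $|U|\le k/2$ are still harmless in total. Write $t(S)=\max\{|S|-k,0\}$.

**Lemma 4.7.** Let $(P,Q)$ be $D$-admissible and $k$-bounded, with $k\ge2D$. For every $S\subseteq V$ and integer $j\ge0$,
$$\sum_{|U|\le k/2,\ |U\setminus S|=j}\mu_U\,|P(S\cup U)|\le g\big(j+t(S)\big)^3.$$

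For the terms with $|U|>k/2$, less than half of the budget remains, and we recurse on the problem with $U$ removed. The recursion must also keep each surrogate small outside its budget. The parameter $\ell$ below records the depth.

**Proposition 4.8.** For $\ell\ge1$, put $C_\ell=55\sum_{i\ge0}(\ell+i+1)^2\,2^{-i/2}$. Let $(P,Q)$ be $D$-admissible and $k$-bounded, and let $k\ge0$, $L\ge D$ and $\ell\ge1$ be integers. There is a set function $p$ of order at most $C_\ell\sqrt{kL}$ with the following properties:

1. **Accuracy:** $|p(S)-P(S)/Q(S)|\le2^{1-L-\ell}g(0)^3$ for all $|S|\le k$.
2. **Growth:** $|p(S)|\le(2+2^{2-\ell})\,g(t(S))^3$ for all $S\subseteq V$.

These two results are proved in Appendices B.3 and B.4.

*Proof of Theorem 4.1.* If $\Lambda_k=0$, take $p=0$. Otherwise take $(P,Q)$ from Lemma 4.4 and $D=qd$. The pair $(P/\Lambda_k,Q)$ is $D$-admissible and $k$-bounded. Apply Proposition 4.8 with $\ell=1$ and $L=8D+\lceil\log_2(1/\varepsilon)\rceil$. Since $g(0)^3=(2e)^{3D}\le2^{8D}$, the error is at most $\varepsilon$. Multiplying the surrogate by $\Lambda_k$ finishes the proof. ∎

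> **Takeaway:** Amplification can make group effects arbitrarily large, but it cannot make them arbitrarily complex. In least squares, interactions among $O(\sqrt{kd})$ samples always suffice.

## 5 Beyond the worst case: random subsets

The Linear Datamodeling Score (LDS) of Park et al. (2023) evaluates surrogates on random subsets. For $\alpha\in(0,1)$, say that a random set $S$ has *rate at most $\alpha$* if $\Pr[U\subseteq S]\le\alpha^{|U|}$ for every $U$. This covers independent removal with probability $\alpha$, as well as uniform subsets of a fixed size at most $\alpha n$.

**Theorem 5.1.** Suppose that $N$ is invertible and $\phi$ has degree at most $q$. For every integer $m\ge0$ there is a surrogate $p$ of order at most $qd+m$ such that
$$p(S)=(1-\delta(S))\,A_{-S},\qquad0\le\delta(S)\le1,$$
whenever $N_{-S}$ is invertible. Set $\delta(S)=0$ otherwise. For every random set of rate at most $\alpha$,
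$$\mathbb E\,\delta(S)\le(1-\sqrt\alpha)^{-qd}\,\alpha^{(m+1)/2}.$$

*Proof.* With the pair of Lemma 4.4, put $p(S)=P(S)\sum_{U\subseteq S,\,|U|\le m}\mu_U$. By (1), the claimed identity holds with
$$\delta(S)=\sum_{U\subseteq S,\ |U|>m}\omega_U(S)\in[0,1].$$
For $U\subseteq S$ we have $\omega_U(S)\le\mu_UQ(U)=\omega_U(\varnothing)$. Hence
$$\mathbb E\,\delta(S)\le\sum_{|U|>m}\alpha^{|U|}\omega_U(\varnothing)\le\alpha^{(m+1)/2}\sum_U\alpha^{|U|/2}\omega_U(\varnothing).$$
Now apply Lemma 4.5 with $\rho=\sqrt\alpha$. ∎

For a linear target and $\alpha=1/2$, order $5d+2\lceil\log_2(1/\varepsilon)\rceil$ thus gives mean relative error at most $\varepsilon$. The linear dependence on $d$ is necessary.

**Proposition 5.2.** Let $d\ge2$ and $\xi\in(0,1)$, and remove each sample independently with probability $1/2$. There are an OLS problem with a linear target and an event $\mathcal E$ of probability at least $1-\xi$ with the following properties. On $\mathcal E$, the matrix $N_{-S}$ is invertible and $|A_{-S}+1|\le1+\xi$. Every $p$ of order at most $d-2$ satisfies
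$$\mathbb E\big[\,|p(S)-A_{-S}|\ \big|\ \mathcal E\big]\ge1-\xi.$$

*Proof.* Use Lemma 3.1 with $r=d-1$ and $c=1$, and let $\mathcal E$ be the event that $S$ satisfies its hypothesis. This event depends only on $S\setminus V$, and has probability at least $1-\xi$ for large $K$ and $M$.

Condition on $S\setminus V$. Then $\chi$ is the parity of $d-1$ fair bits, so it is orthogonal to $p+1$. Therefore $\mathbb E|\chi-p-1|\ge\mathbb E[\chi(\chi-p-1)]=1$. On $\mathcal E$, the effect $A_{-S}$ is within $\xi$ of $\chi-1$. ∎

> **Takeaway:** On random half-samples, order $O(d)$ always suffices, and order $d-2$ may do essentially no better than a constant. When $k\gg d$, predicting the effect of every small subset takes a higher order than predicting the effect of a typical large one.

## 6 Discussion

**Other targets.** Hu et al. (2024) observe that influence scores vanish for the parameter change $\|\theta-\hat\theta\|^2$ and for the training loss. Both targets are quadratic, as is the squared test error, so Theorems 4.1 and 5.1 apply with $q=2$.

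**Removing data providers.** Suppose that each removable unit is a provider who owns many samples. Lemma 4.4 still holds: $N_{-S}$ remains affine in the indicators, any $d$ rows belong to at most $d$ providers, and $w_i$ becomes a sum over the provider's rows. The upper bounds follow with $k$ counting providers.

**Evaluation on random subsets.** Fix $d$ and let $k$ grow. On the datasets of Theorem 3.3, a surrogate of bounded order has small mean relative error on random half-samples. Yet it must err by more than $\Lambda_k/3$ on some subset of size at most $k$. Adding interaction terms to an evaluation on random subsets therefore does not make it a test of worst-case accuracy.

**Limitations and future direction.** Theorem 4.1 is a statement about representation. Its construction sums over all sets of size at most $k$ and does not give a fast algorithm for MISS. The lower-bound datasets are badly conditioned, and benign data may need a much smaller order. Section 5 bounds prediction error, whereas LDS reports a rank correlation. It would be interesting to characterize the convex losses for which the order is $o(k)$ in fixed dimension.

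## 7 Related work

**Influential subsets.** Hu et al. (2024) and Huang et al. (2024) exhibit failures of additive heuristics. Moitra and Rohatgi (2023) give auditing algorithms and hardness results for OLS. Konrad and Kuschnig (2026) use the ratio form of the univariate effect to optimize it exactly, and Weiner et al. (2026) accelerate adaptive greedy selection. These works concern finding an extreme subset or bounding its effect, whereas we approximate the effects of all subsets at once.

**Non-additive attribution.** Giordano et al. (2019) bound the error of higher-order Taylor expansions under regularity conditions. Basu et al. (2020) and Heo et al. (2026) develop pairwise corrections. Rubinstein and Hopkins (2025) obtain error rates for influence functions and the Newton step. For least squares, the Newton step is exact, but it is not a polynomial in the indicators. Saunshi et al. (2023) relate the error of linear datamodels to higher-order Fourier coefficients. We know of no earlier nontrivial bound on the interaction order that holds for all least-squares datasets.

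**Approximate degree.** The rate $\sqrt{k\log(1/\varepsilon)}$ for a single conjunction is due to Kahn et al. (1996) and Buhrman et al. (1999). Lemma 4.6 adapts the classical device of combining exact zeros with a Chebyshev factor. Sherstov (2020) approximates functions through linear combinations of conjunctions, and proves an extension theorem for inputs of bounded Hamming weight. Theorem 3.4 reflects the linear approximate degree of majority (Paturi, 1992).

Kothari et al. (2026) relate degree polynomially to exact rational degree for Boolean-valued functions. For real-valued functions, a low-degree rational form is not enough, since ratios of polylogarithmic degree approximate majority by the construction of Newman (1964). Theorem 4.1 relies on the structure of the denominator.

**Determinants and sampling.** The positivity in Lemma 4.4 is the classical complete monotonicity of inverse powers of determinants (see Scott and Sokal, 2014). The proof of Lemma 4.5 follows the random sampling argument of Clarkson and Shor (1989).

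Similar square-root rates occur in quantum algorithms for spectral approximation (Apers and Gribling, 2023) and spanning-tree sampling (Apers et al., 2025). Such algorithms yield polynomials by the method of Beals et al. (2001). Their bounds depend on the total number of rows or edges, carry logarithmic factors, and do not measure error against $\Lambda_k$.

## 8 Conclusion

For $2\le d\le k$, predicting every group effect of size at most $k$ in least squares takes interactions of order $\Theta(\sqrt{kd})$ in the worst case. A chain of amplification and cancellation gadgets is as hard as any dataset. The order falls to $\Theta(d)$ for random half-samples and rises to $\Theta(k)$ for logistic regression.

## References

- S. Aaronson, S. Ben-David, R. Kothari, S. Rao and A. Tal. Degree vs. approximate degree and quantum implications of Huang's sensitivity theorem. STOC, 2021.
- S. Apers, M. Gao, Z. Ji and C. Liu. Quantum speedups for sampling random spanning trees. arXiv:2504.15603, 2025.
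- S. Apers and S. Gribling. Quantum speedups for linear programming via interior point methods. arXiv:2311.03215, 2023.
- S. Basu, X. You and S. Feizi. On second-order group influence functions for black-box predictions. ICML, 2020.
- R. Beals, H. Buhrman, R. Cleve, M. Mosca and R. de Wolf. Quantum lower bounds by polynomials. J. ACM, 2001.
- T. Broderick, R. Giordano and R. Meager. An automatic finite-sample robustness metric: When can dropping a little data make a big difference? arXiv:2011.14999, 2020.
- H. Buhrman, R. Cleve, R. de Wolf and C. Zalka. Bounds for small-error and zero-error quantum algorithms. FOCS, 1999.
- K. Clarkson and P. Shor. Applications of random sampling in computational geometry, II. Discrete Comput. Geom., 1989.
- R. Giordano, M. Jordan and T. Broderick. A higher-order Swiss Army infinitesimal jackknife. arXiv:1907.12116, 2019.
- J. Heo, K. Yun, Y. Choi, S. Hwang, J. Ok and D. Kim. Interaction-aware influence functions for group attribution. arXiv:2605.15675, 2026.
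- Y. Hu, P. Hu, H. Zhao and J. W. Ma. Most influential subset selection: Challenges, promises, and beyond. NeurIPS, 2024.
- J. Huang et al. Approximations to worst-case data dropping: Unmasking failure modes. arXiv:2408.09008, 2024.
- A. Ilyas, S. M. Park, L. Engstrom, G. Leclerc and A. Madry. Datamodels: Predicting predictions from training data. ICML, 2022.
- J. Kahn, N. Linial and A. Samorodnitsky. Inclusion-exclusion: Exact and approximate. Combinatorica, 1996.
- P. W. Koh and P. Liang. Understanding black-box predictions via influence functions. ICML, 2017.
- L. Konrad and N. Kuschnig. Finding most influential sets. arXiv:2606.05919, 2026.
- R. Kothari, M. Kovacs-Deak, D. Wang and R. Z. Yang. Rational degree is polynomially related to degree. arXiv:2601.08727, 2026.
- A. Moitra and D. Rohatgi. Provably auditing ordinary least squares in low dimensions. ICLR, 2023.
- D. J. Newman. Rational approximation to $|x|$. Michigan Math. J., 1964.
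- N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. Comput. Complexity, 1994.
- S. M. Park, K. Georgiev, A. Ilyas, G. Leclerc and A. Madry. TRAK: Attributing model behavior at scale. ICML, 2023.
- R. Paturi. On the degree of polynomials that approximate symmetric Boolean functions. STOC, 1992.
- I. Rubinstein and S. Hopkins. On the accuracy of Newton step and influence function data attributions. arXiv:2512.12572, 2025.
- N. Saunshi, A. Gupta, M. Braverman and S. Arora. Understanding influence functions and datamodels via harmonic analysis. ICLR, 2023.
- A. Scott and A. Sokal. Complete monotonicity for inverse powers of some combinatorially defined polynomials. Acta Math., 2014.
- A. Sherstov. Strong direct product theorems for quantum communication and query complexity. SIAM J. Comput., 2012.
- A. Sherstov. Algorithmic polynomials. SIAM J. Comput., 2020.
- T. Weiner, E. Azar and B. Nadler. A fast algorithm for the most influential subset selection problem. arXiv:2612.49371, 2026.

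## A Omitted details from Section 3

### A.1 Preparation work

We use Bernstein's inequality: a complex trigonometric polynomial $f$ of degree at most $s$ satisfies $\sup_{\mathbb R}|f'|\le s\sup_{\mathbb R}|f|$.

Let $\Gamma$ be the adjacency matrix of the hypercube on the subsets of a finite set $V$. The following is a form of the spectral sensitivity bound of Aaronson et al. (2021).

**Lemma A.1.** Let $p$ have order at most $m$, and let $u,v$ be nonnegative unit vectors indexed by the subsets of $V$. Suppose that $p(T)-p(T')\ge\gamma>0$ whenever $u_T>0$ and $v_{T'}>0$. Then
$$\gamma\,u^\top\Gamma v\le2m\max_T|p(T)|.$$

*Proof.* Let $\Delta=\operatorname{diag}(p)$ and $f(\tau)=u^\top e^{-\mathrm i\tau\Gamma}\Delta e^{\mathrm i\tau\Gamma}v$. The exponentials are unitary, so $|f|\le\max|p|$.

Write $\Gamma=\sum_j\Gamma_j$, where $\Gamma_j$ flips coordinate $j$. These matrices commute, and $e^{\mathrm i\tau\Gamma_j}=I\cos\tau+\mathrm i\Gamma_j\sin\tau$. The diagonal matrix of a monomial commutes with $\Gamma_j$ unless the monomial involves $j$. Thus $f$ is a trigonometric polynomial of degree at most $2m$. Finally,
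$$|f'(0)|=\Big|\sum_{T,T'}u_T\Gamma_{TT'}v_{T'}\big(p(T)-p(T')\big)\Big|\ge\gamma\,u^\top\Gamma v.$$
Bernstein's inequality completes the proof. ∎

### A.2 Proof of Lemma 3.1

We first omit the intercept. The unknowns are $\theta_1,\dots,\theta_{d-1}$, and $\theta_0$ denotes the constant $1$. We specify each sample by its residual $x^\top\theta-y$. Fix $\eta,W>0$.

- For $b\le r$, the block $V_b$ has $c$ samples with residual $\sqrt{\eta^bW}\,(\theta_b-\theta_{b-1})$.
- For $b\le r$, support class $b$ has $K$ samples with residual $\sqrt{\eta^b}\,(\theta_b+\theta_{b-1})$.
- For $r<b\le d-1$, support class $b$ has $K$ samples with residual $\theta_b$.

One surviving sample from each support class gives a triangular system of full rank. The fit is therefore unique.

Let $H_b$ be $W$ times the number of survivors in $V_b$, and let $K_b\in[1,K]$ be the number of survivors in support class $b$. For $b\le r$, the normal equation divided by $\eta^b$ is
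$$(H_b+K_b)\theta_b-(H_b-K_b)\theta_{b-1}+\eta\big[(H_{b+1}+K_{b+1})\theta_b-(H_{b+1}-K_{b+1})\theta_{b+1}\big]=0,$$
where the bracket is absent for $b=r$. At $\eta=0$ this system is triangular and nonsingular, so
$$\lim_{\eta\to0}\theta_r=\prod_{b=1}^r\frac{H_b-K_b}{H_b+K_b}.$$
A factor equals $-1$ if $V_b\subseteq S$, and otherwise tends to $1$ as $W\to\infty$. There are finitely many removal patterns. We can therefore fix $W$, and then $\eta$, so that $|\theta_r-\chi(S\cap V)|\le\xi/4$ for all permitted patterns.

Now add an intercept $\zeta$ to the model, and add $M$ anchors with residual $\zeta$. The design has full rank whenever an anchor and a sample of each support class survive. If $M'\ge M/4$ anchors survive, the objective is $J(\zeta,\theta)+M'\zeta^2$, where $J\ge0$ is one of finitely many quadratics that do not depend on $M$.

At the minimizer, $M'\zeta^2\le J(0,0)$, so $\zeta\to0$ uniformly as $M\to\infty$. The minimizer of $J(\zeta,\cdot)$ is affine in $\zeta$, so it converges uniformly to the fit without intercept. For large $M$, the target $\phi=\zeta+\theta_r$ is thus within $\xi/2$ of $\chi(S\cap V)$. Since $\chi(\varnothing)=1$, the claim follows. ∎

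### A.3 Proof of Lemma 3.2

Define $\psi(T)=\prod_b\psi_b(T\cap V_b)$. Here $\psi_b$ equals $2^{-1/2}$ on $V_b$ itself, equals $(2c)^{-1/2}$ on the subsets of $V_b$ of size $c-1$, and vanishes elsewhere. Each $\psi_b$ is a unit vector with half of its squared norm on $V_b$. Hence
$$\|\psi\|=1,\qquad\sum_T\chi(T)\psi(T)^2=0,\qquad\psi^\top\Gamma\psi=r\cdot2c\cdot2^{-1/2}(2c)^{-1/2}=r\sqrt c.$$
It follows that $u=\sqrt2\,\psi\,\mathbf 1[\chi=1]$ and $v=\sqrt2\,\psi\,\mathbf 1[\chi=-1]$ are unit vectors. Adjacent sets in the support of $\psi$ have opposite values of $\chi$, so $u^\top\Gamma v=r\sqrt c$. Apply Lemma A.1 with $\gamma=1/2$ and $\max|p|\le7/4$. ∎

### A.4 Proof of Theorem 3.4

The model has log-odds $\theta_1+\theta_2x$, and the target is $\theta_1+\theta_2$. At each of $x=1$ and $x=-1$, place $k+1$ positive and $4(k+1)$ negative samples. At $x=0$, place $M$ negative samples. After at most $k$ removals, both labels remain at $x=\pm1$. The negative log-likelihood is then strictly convex and coercive, so the estimator exists and is unique.

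Let $n_x$ and $e_x$ be the numbers of surviving samples and surviving positives at $x$, and let $\sigma_x$ be the fitted probability. The score equations are
$$n_1\sigma_1+n_0\sigma_0+n_{-1}\sigma_{-1}=e_1+e_{-1},\qquad n_1\sigma_1-n_{-1}\sigma_{-1}=e_1-e_{-1}.$$
Let $M\to\infty$ with $k$ fixed. The numbers of removed samples of each type take finitely many values, so all estimates below are uniform in $S$.

The first equation gives $\sigma_{\pm1}\le1/2$ and $\sigma_0=O(1/M)$. The odds at $0$ are the geometric mean of the odds at $\pm1$, so $\min\{\sigma_1,\sigma_{-1}\}\to0$. By the second equation, $n_1\sigma_1+n_{-1}\sigma_{-1}\to|e_1-e_{-1}|$. Consequently $n_0\sigma_0\to2\min\{e_1,e_{-1}\}>0$, and $\theta_1=-\log M+O(1)$.

If $e_1>e_{-1}$, then $1/n_1\le\sigma_1\le1/2$, which forces $\theta_2=\log M+O(1)$. The case $e_1<e_{-1}$ is symmetric. If $e_1=e_{-1}$, then $\sigma_1/\sigma_{-1}=n_{-1}/n_1$, so $\theta_2=O(1)$. Therefore
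$$A_{-S}/\log M\to\operatorname{sgn}(e_1-e_{-1}),\qquad\Lambda_k/\log M\to1.$$

Let $s=\lfloor k/3\rfloor$. Remove $s$ fixed positives at $x=-1$, together with a subset $T$ of $2s$ fixed positives at $x=1$. For large $M$, a $1/3$-accurate surrogate divided by $\log M$ is within $2/5$ of $\operatorname{sgn}(s-|T|)$.

Let $u$ and $v$ be the uniform unit vectors on $\{|T|=s-1\}$ and $\{|T|=s\}$. Then $u^\top\Gamma v=\sqrt{s(s+1)}$. Lemma A.1 with $\gamma=1/5$ and $\max|p|\le7/5$ shows that the order is at least $s/14$. ∎

## B Omitted details from Section 4

### B.1 Preparation work

Put $E_m(w)=\sum_{b=0}^m(2w)^b/b!$, which is nondecreasing in $m$ and $w$. For $w\ge m\ge1$,
$$\Big(\frac m{2w}\Big)^mE_m(w)\le\sum_{b=0}^m\frac{m^b}{b!}\le e^m.$$
In particular, for $j\ge0$,
$$E_D(D+j)\le g(j),\qquad E_{2D}(2D+j)\le g(j)^2.\tag{2}$$

**Lemma B.1 (Extrapolation).** If $f$ has order at most $m$ on the subsets of $W$, then
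$$|f(W)|\le E_m(|W|)\max_{T\subseteq W,\ |T|\le m}|f(T)|.$$

*Proof.* The coefficient $\beta_T$ is a signed sum of the $2^{|T|}$ values of $f$ on the subsets of $T$. There are at most $|W|^b/b!$ sets $T$ of size $b$. ∎

**Lemma B.2 (Restriction).** Let $(P,Q)$ be $D$-admissible and $k$-bounded, and let $|U|\le k$. Then $T\mapsto(P(U\cup T),Q(U\cup T))$ is a $D$-admissible and $(k-|U|)$-bounded pair on $V\setminus U$.

*Proof.* Only property 3 is not immediate. Let $W\subseteq V\setminus U$ satisfy $Q(U\cup W)>0$. For every $T\subseteq W$,
$$\frac1{Q(U\cup T)}=\sum_{T'\subseteq T}\ \sum_{U'\subseteq U}\mu_{U'\cup T'}.$$
By uniqueness of Möbius coefficients, the coefficient of the restricted pair at $W$ is $\sum_{U'\subseteq U}\mu_{U'\cup W}\ge0$. ∎

### B.2 Proof of Lemma 4.6

If $L\ge k$, take $a(x)=\prod_{i=1}^k(1-x/i)$.

Otherwise let $r=\lceil2\sqrt{k/L}\rceil$, let $T_r$ be the Chebyshev polynomial of the first kind, and define
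$$z(x)=\frac{1-T_r(1-2x/k)}{2r^2x/k},\qquad a(x)=z(x)^{9L}\prod_{i=1}^L\Big(1-\frac xi\Big).$$
Since $T_r(1)=1$ and $T_r'(1)=r^2$, the function $z$ is a polynomial of degree $r-1$ with $z(0)=1$. Thus $a(0)=1$, and $a$ has degree $9L(r-1)+L\le19\sqrt{kL}$. Since $|T_r|\le1$ on $[-1,1]$,
$$0\le z(x)\le\frac{k}{r^2x}\le\frac L{4x}\qquad\text{for }0<x\le k.$$

We have $a(j)=0$ for $1\le j\le L$. For $L<j\le k$, the product in $a(j)$ has absolute value $\binom{j-1}L\le(ej/L)^L$. Also $g(j)\le(2e(1+j/L))^L\le(4ej/L)^L$, because $g(j)$ increases with $D$. Hence
$$|a(j)|\,g(j)^4\le\Big(\frac{4^4e^5}{4^9}\Big)^L\Big(\frac Lj\Big)^{4L}\le4^{-L}\Big(\frac Lj\Big)^2.$$
Summing over $j>L$ gives at most $4^{-L}L\le2^{-L}$. ∎

### B.3 Proof of Lemma 4.7

We may assume that the sum is nonempty. Every $U$ in it has $|S\cup U|=|S|+j$.

**Case 1: $|S|+j\le k$.** Then $|P(S\cup U)|\le Q(S\cup U)$, and Lemma 4.5 bounds the sum by $g(j)$.

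**Case 2: $|S|+j>k$.** Put $w=|S|+j-k+D$, so that $w\le D+j+t(S)$. For every $U$ in the sum,
$$|S\setminus U|\ge|S|+j-k/2\ge\max\{w,\ |S|/2\},$$
where we used $k\ge2D$ and $|S|+j>k$. In particular, $S$ is nonempty.

Let $W\subseteq S\setminus U$ have size $w$, and put $Z=(S\cup U)\setminus W$. Then $|Z|=k-D$. For $T\subseteq W$ with $|T|\le D$, boundedness gives $|P(Z\cup T)|\le Q(Z\cup T)\le Q(Z)$. Lemma B.1, applied to $T\mapsto P(Z\cup T)$, yields
$$|P(S\cup U)|\le E_D(w)\,Q(Z).$$

Consider a term $\gamma_{B'}$ that contributes to $Q(Z)$ in property 2. The set $B=B'\cap(S\cup U)$ lies in $W$ and has size at most $D$, and the same term contributes to $Q((S\cup U)\setminus B)$. Since $B$ is disjoint from $U$,
$$Q(Z)\le\sum_{B\subseteq W,\ |B|\le D}Q\big((S\setminus B)\cup U\big).$$

Now average over a uniformly random $W$. For $B\subseteq S\setminus U$,
$$\Pr[B\subseteq W]\le\big(w/|S\setminus U|\big)^{|B|}\le\big(2w/|S|\big)^{|B|}.$$
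Multiplying by $\mu_U$ and summing over $U$, we find that the sum in the lemma is at most
$$E_D(w)\sum_{B\subseteq S,\ |B|\le D}\Big(\frac{2w}{|S|}\Big)^{|B|}\sum_{U:\ U\cap B=\varnothing,\ |U\setminus S|=j}\omega_U(S\setminus B).$$
Each $U$ in the inner sum satisfies $|U\setminus(S\setminus B)|=j$. Lemma 4.5, applied to $S\setminus B$, bounds that sum by $g(j)$. The remaining sum over $B$ is at most $E_D(w)$. By (2), the total is at most $E_D(w)^2g(j)\le g(j+t(S))^3$. ∎

### B.4 Proof of Proposition 4.8

Fix $D$ and $L$. We use strong induction on $k$, simultaneously for all pairs and all $\ell\ge1$. Write $F=P/Q$.

**Base case: $k<2D$.** Let $p$ be the function of order at most $k$ that agrees with $F$ on all sets of size at most $k$. Its order is at most $\sqrt{2kL}\le C_\ell\sqrt{kL}$, and its error is zero. Lemma B.1 and (2) give
$$|p(S)|\le E_k(|S|)\le E_{2D}(2D+t(S))\le g(t(S))^2.$$

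**Construction for $k\ge2D$.** Take $a$ from Lemma 4.6 with $L+3\ell+4$ in place of $L$, and put
$$\delta=2^{-(L+3\ell+4)},\qquad\kappa=2+2^{1-\ell}\in[2,3].$$
For each $U$ with $k/2<|U|\le k$, apply the induction hypothesis to the restricted pair of Lemma B.2, with budget $k-|U|<k/2$ and depth $\ell+1$. Call the resulting function $p_U$. Its growth constant is $\kappa$. Define
$$\begin{aligned}
\nu(S)&=\sum_{|U|\le k/2}a(|U\setminus S|)\,\omega_U(S),\\
f(S)&=\sum_{|U|\le k/2}a(|U\setminus S|)\,\mu_UP(S\cup U),\\
h(S)&=\sum_{k/2<|U|\le k}a(|U\setminus S|)\,\omega_U(S)\,p_U(S\setminus U),
\end{aligned}$$
and set
$$p=h\,(1+\nu+\dots+\nu^\ell)+f\,\nu^\ell.\tag{3}$$
The simpler choice $h+f$ is also accurate. The powers of $\nu$ keep the growth constant from accumulating over the levels of the recursion.

**Order.** Since $L+3\ell+4\le8\ell L$ and $D\le\sqrt{kL}$, we have $\deg a+D\le55\sqrt{\ell kL}$. This bounds the orders of $\nu$ and $f$. The order of $h$ is at most $55\sqrt{\ell kL}+C_{\ell+1}\sqrt{kL/2}$. Hence $p$ has order at most
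$$\big(55(\ell+1)^2+C_{\ell+1}/\sqrt2\big)\sqrt{kL}=C_\ell\sqrt{kL}.$$

**Reduction to the terms with $U\subseteq S$.** Fix any $S\subseteq V$, and write $t=t(S)$ and $G=g(t)^3$. Let $\nu_0,f_0,h_0$ be the three sums restricted to $U\subseteq S$, and let $p_0$ be obtained from them by (3).

If $|U\setminus S|=j$, then $|S\setminus U|$ exceeds $k-|U|$ by at most $j+t$. The induction hypothesis therefore gives
$$|p_U(S\setminus U)|\le\kappa\,g(j+t)^3.\tag{4}$$
Using (1), together with (4) and Lemma 4.7 at $j=0$, we obtain
$$0\le\nu_0\le1,\qquad|f_0|\le G,\qquad|h_0|\le\kappa(1-\nu_0)G.\tag{5}$$
Group the other terms by $j\in[1,k]$. Lemmas 4.5–4.7, inequality (4) and $g(j+t)\le g(j)g(t)$ give
$$|\nu-\nu_0|\le\delta,\qquad|f-f_0|\le\delta G,\qquad|h-h_0|\le3\delta G.$$

Since $\ell\delta\le1/2$, for $0\le i\le\ell$ we have $|\nu|^i\le2$ and $|\nu^i-\nu_0^i|\le2\ell\delta$. Each of the $\ell+2$ products in (3) thus differs from its counterpart in $p_0$ by at most $6(\ell+1)\delta G$. Consequently
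$$|p-p_0|\le6(\ell+1)(\ell+2)\,\delta G\le2^{2\ell+4}\delta G=2^{-L-\ell}G.\tag{6}$$

**Growth.** By (5),
$$\frac{|p_0|}G\le\kappa(1-\nu_0^{\ell+1})+\nu_0^\ell=\kappa+\nu_0^\ell(1-\kappa\nu_0)\le\kappa+2^{-\ell}.$$
The last step holds because $1-\kappa\nu_0\le0$ when $\nu_0\ge1/2$. Adding (6) gives
$$|p(S)|\le(\kappa+2^{1-\ell})G=(2+2^{2-\ell})G.$$

**Accuracy.** Suppose that $|S|\le k$, so that $G=g(0)^3$. Every $U\subseteq S$ occurs in exactly one of $\nu_0$ and $h_0$, and by (1) the weights of these sets sum to $1$. Therefore $f_0=\nu_0F(S)$, and the induction hypothesis gives
$$|h_0-(1-\nu_0)F(S)|\le(1-\nu_0)\,2^{-L-\ell}G.$$
Since $(1-\nu_0)(1+\nu_0+\dots+\nu_0^\ell)+\nu_0^{\ell+1}=1$, it follows that $|p_0-F(S)|\le2^{-L-\ell}G$. Adding (6) gives
$$|p(S)-F(S)|\le2^{1-L-\ell}g(0)^3,$$
which completes the induction. ∎
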